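# The Width Cost of Normalizing a Sigmoid Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni et al. (2026) show that a width-$N$ one-hidden-layer MLP with an unbounded activation can be approximated arbitrarily well at width $N+1$ when RMSNorm follows the activation, and at width $N+2$ when layer normalization (LN) does. For bounded activations their width grows with the accuracy, and they leave open whether standard activations require this. We answer the question for the logistic function and $\tanh$, with no restriction on the weights. For logistic activation followed by RMSNorm, the least width that allows arbitrary accuracy is exactly $3^N$ for almost every target with $N\ge2$, even with scalar input and output. For $\tanh$, which represents the same targets, no finite width suffices. With LN, both activations admit width $2^{O(N^2)}$ and generically require width $3^N$ when $N\ge3$. A fixed numerical stabilizer makes the required width infinite, as does no-affine normalization before the activation.

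## 1 Introduction

LN (Ba et al., 2016) and RMSNorm (Zhang & Sennrich, 2019) divide a hidden vector by a scale that depends on the input. Ni et al. (2026) ask how many neurons a network containing such a layer needs to recover a prescribed ordinary MLP. They consider activation-normalized (AN) networks, which normalize after the activation, and preactivation-normalized (PN) networks, which normalize before it.

Their method is to make the scale nearly constant. In an AN network with an unbounded activation, one large constant neuron does this. With a bounded activation they append $r$ constant neurons for RMSNorm, or $2r$ for LN, and obtain error $O_f(r^{-1})$. Their matching lower bounds of $N+1$ and $N+2$ use the identity activation. This leaves open the possibility that a few well-chosen extra neurons also suffice for a sigmoid.

We study the **critical width** of a target: the least fixed width at which the error can be made arbitrarily small. For the logistic function it is finite, because the normalization scale can itself supply the common denominator of the target neurons. This construction uses $3^N$ neurons, and our main result is that none can be saved. At $N=16$, the width used in the main experiment of Ni et al., $17$ normalized neurons suffice for ReLU, whereas a generic logistic target needs $43{,}046{,}721$.

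The lower bound must cover sequences of networks whose weights diverge and whose neurons cancel. We show that along any convergent sequence the squared normalization scale, suitably rescaled, tends to a perfect square. A Sylvester–Gallai argument shows that this is compatible with a generic target only if all neurons saturate. Each complex pole of the target then forces a double zero of an exponential sum, and these zeros force $3^N$ terms.

Section 4 treats RMS-AN networks, Section 5 treats PN networks, and Section 6 treats LN-AN networks. Table 1 collects the results.

**Table 1.** Critical width of a width-$N$ target. Here $\sigma$ is the logistic function and $\delta$ is the stabilizer. Upper bounds hold for all targets. Lower bounds hold for generic targets, with $N\ge2$ for RMS-AN and $N\ge3$ for LN-AN.

| Mode | Activation | $\delta$ | RMSNorm | LN | Reference |
|---|---|---|---|---|---|
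| AN | continuous, unbounded | $0$ | $\le N+1$ | $\le N+2$ | Ni et al. (2026) |
| PN, affine | continuous | $0$ | $\le N+1$ | $\le N+2$ | Ni et al. (2026) |
| AN | $\sigma$ | $0$ | exactly $3^N$ | $3^N$ to $2^{O(N^2)}$ | Theorems 4.1, 6.1, 6.2 |
| AN | $\tanh$ | $0$ | $\infty$ | $3^N$ to $2^{O(N^2)}$ | Theorems 4.3, 6.1, 6.2 |
| AN | $\sigma,\tanh$ | $>0$ | $\infty$ | $\infty$ | Theorems 4.3, 6.2 |
| PN, no-affine | $\sigma,\tanh$ | $\ge0$ | $\infty$ | $\infty$ | Theorem 5.1 |

## 2 Related work

Ni et al. (2024, 2025) use LN as a source of nonlinearity and prove finite-sample and universal approximation results. The closest work to ours is Ni et al. (2026), whose architectures and open question we adopt. Besides the bounds above, they give a finite-width obstruction for no-affine PN networks, using a shifted ReLU whose shift depends on the width. Our obstructions keep both the activation and the target fixed.

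Networks of fixed size generally form a nonclosed set (Petersen et al., 2021), so a lower bound for exact representation would not settle the problem. Bioli et al. (2026) analyze limits of unnormalized shallow $\tanh$ networks. They pass to subintervals, where degenerate neurons contribute exponential polynomials. We use a similar reduction, based on the classical closure theorem for exponential sums (see Braess, 1986).

Several other ingredients have earlier sources. Fefferman (1994) studies $\tanh$ networks through their complex poles. Expanding $\prod_k(1+e^{t_k})$ into exponentially many terms is familiar from restricted Boltzmann machines, for which Montúfar & Morton (2015) prove exponential separations from mixture models. Lemma 3.2(i) is a case of the lemma of Hajós (1953). Lemma B.2 adapts the Euler-formula proof of the Sylvester–Gallai theorem by Melchior (1940). We prove these lemmas in the forms we need.

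## 3 Notation and preliminaries

### 3.1 Targets and normalized networks

Let $\sigma(t)=1/(1+e^{-t})$, and let $K\subset\mathbb R^{d_x}$ be compact with nonempty interior. The class $\mathcal M_N$ consists of the maps
$$
f(\mathbf x)=\mathbf W_2\,\sigma(\mathbf W_1\mathbf x+\mathbf b_1)+\mathbf b_2\in\mathbb R^{d_y}
$$
with $N$ hidden neurons. We denote their preactivations by $t_1(\mathbf x),\dots,t_N(\mathbf x)$. Since $\tanh t=2\sigma(2t)-1$, using $\tanh$ gives the same class.

Let $\mathbf P_d=\mathbf I_d-d^{-1}\mathbf 1\mathbf 1^\top$. For $\delta\ge0$ and $\mathbf h\in\mathbb R^d$, put
$$
\operatorname{Norm}(\mathbf h)=\frac{\mathbf P\mathbf h}{\sqrt{\delta+\|\mathbf P\mathbf h\|^2/d}},
$$
with value $\mathbf 0$ if the denominator vanishes. RMSNorm has $\mathbf P=\mathbf I_d$ and LN has $\mathbf P=\mathbf P_d$. Unless stated otherwise $\delta=0$, as in Ni et al. (2026). Width-$d$ AN and no-affine PN networks are, respectively,
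$$
\mathbf A\operatorname{Norm}(\phi(\mathbf B\mathbf x+\mathbf b))+\mathbf c
\qquad\text{and}\qquad
\mathbf A\,\phi(\operatorname{Norm}(\mathbf B\mathbf x+\mathbf b))+\mathbf c .
$$
In an AN network the readout absorbs any affine normalization parameters.

The critical width of $f$ for an architecture is the least $d$ for which $f$ is a uniform limit on $K$ of width-$d$ networks. It is $\infty$ if no such $d$ exists.

We call $f$ **generic** if, along some segment in $K$, some output coordinate has the form
$$
f(x)=c_0+\sum_{k=1}^Nc_k\,\sigma(w_kx+b_k),\tag{1}
$$
where $c_1,\dots,c_N\ne0$ and $w_1,\dots,w_N$ are linearly independent over $\mathbb Q$. The nongeneric parameters lie in countably many hyperplanes, so they have measure zero. Examples of generic targets are $\sum_k\sigma(x_k)$ on $[0,1]^N$, and $\sum_k\sigma(x\log p_k)$ on $[-1,1]$ for distinct primes $p_k$.

Restricting a network to a segment and an output coordinate preserves its architecture and width. All lower bounds therefore reduce to Eqn. 1 on an interval. The $k$th target neuron has poles on
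$$
Z_k=z_k+\frac{2\pi i}{w_k}\mathbb Z,\qquad z_k=\frac{i\pi-b_k}{w_k}.
$$
Points of different $Z_k$ have incommensurable imaginary parts. Hence these sets are disjoint, and all their points are poles of $f$.

### 3.2 Exponential sums

An *exponential sum* is a finite sum $G(x)=\sum_\lambda g_\lambda e^{\lambda x}$ with real $\lambda$. Its *frequencies* are the $\lambda$ with $g_\lambda\ne0$, and $G_C$ denotes the part with frequencies in a set $C$. An *exponential polynomial* allows the $g_\lambda$ to be polynomials in $x$. The functions $x^je^{\lambda x}$ are linearly independent on every interval.

For complex vectors, $\|\mathbf v\|^2$ means the analytic continuation $\sum_jv_j^2$. Vanishing "to order $\rho$" means to order at least $\rho$.

**Lemma 3.1 (Limits of exponential sums).** *A uniform limit on an interval of exponential sums with a bounded number of terms is an exponential polynomial.*

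**Lemma 3.2 (Periodic zeros).** *Let $G$ be an exponential sum and $\rho\in\{1,2\}$.*

*(i) If $G\not\equiv0$ vanishes to order $\rho$ at some point, then it has at least $\rho+1$ terms.*

*(ii) If $G$ vanishes to order $\rho$ on $Z_k$, then $G_C$ vanishes to order $\rho$ at $z_k$ for every coset $C$ of $w_k\mathbb Z$.*

A *$k$-line* is a coset of $w_k\mathbb Q$ in $\mathbb R$. A finite set is *$k$-thick* if every $k$-line that meets it contains at least three of its points. By Lemma 3.2, an exponential sum that vanishes to order two on $Z_k$ has a $k$-thick frequency set.

**Lemma 3.3 (Counting frequencies).** *Let $\emptyset\ne\Lambda'\subset\Lambda$ be finite sets. If for each $k\le N$ at least one of them is $k$-thick, then $|\Lambda|\ge3^N$.*

Appendix A proves the three lemmas.

## 4 Activation-normalized RMS networks

### 4.1 Logistic activation: the scale supplies the denominator

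**Theorem 4.1 (Exact critical width of logistic RMS-AN networks).** *For every $f\in\mathcal M_N$ there are logistic RMS-AN networks $\widehat f_M$ of width $3^N$ with error $O_f(M^{-1})$ as $M\to\infty$. If $N\ge2$ and $f$ is generic, there is $\varepsilon_f>0$ such that every logistic RMS-AN network of width less than $3^N$ has error at least $\varepsilon_f$.*

For the upper bound, index the neurons by $\mathbf s\in\{0,1,2\}^N$ and put
$$
E_{\mathbf s}(\mathbf x)=\prod_{k=1}^N\binom{2}{s_k}^{1/2}e^{s_kt_k(\mathbf x)/2}.
$$
The binomial theorem gives $\|\mathbf E\|=\prod_k(1+e^{t_k})$. Therefore
$$
\sigma(t_k)=\sum_{\mathbf s\in\{0,2\}^N,\ s_k=2}\frac{E_{\mathbf s}}{\|\mathbf E\|},
$$
so $f$ is an affine readout of $\operatorname{Norm}(\mathbf E)$. Each $\log E_{\mathbf s}$ is affine in $\mathbf x$, and uniformly on $K$,
$$
M\,\sigma(\log E_{\mathbf s}-\log M)=\frac{E_{\mathbf s}}{1+E_{\mathbf s}/M}=E_{\mathbf s}+O_f(M^{-1}).\tag{2}
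$$
Normalization ignores the common factor $M$ and is smooth near $\mathbf E(K)$. This proves the upper bound. Only the hidden biases depend on $M$.

### 4.2 The lower bound: convergence forces saturation

The next result shows that every convergent sequence of fixed width must also turn its neurons into exponentials. We state it for both normalizations.

**Proposition 4.2 (Structure of fixed-width limits).** *Let $f$ be as in Eqn. 1 and fix $\delta\ge0$. For RMSNorm, assume $N\ge2$ and $\phi\in\{\sigma,\tanh\}$. For LN, assume $N\ge3$ and $\phi=\sigma$. Suppose that width-$d$ AN networks converge uniformly to $f$ on an interval. Then $\delta=0$, $\phi=\sigma$, and there are functions*
$$
E_j(x)=a_je^{\lambda_jx}\quad(1\le j\le d),\qquad a_j\ge0,\qquad E_1=1,
$$
*such that the exponential sum $\|\mathbf P\mathbf E\|^2$ is nonzero and vanishes to order two on every $Z_k$.*

**Proof analysis.** After denominators are cleared, Lemma 3.1 controls the readout however large its weights are. It shows that the limiting squared scale is the square of a meromorphic function.

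If some neurons remain unsaturated, we lift the limit to several complex variables and examine a point where their poles cross. When two directions cross, the leading singularity of the squared RMS scale is $a/s^2+b/t^2$ with $a,b>0$, which is not a square. With three directions it can be a square:
$$
\frac1{s^2}+\frac1{t^2}+\frac1{(s+t)^2}=\Big(\frac1s+\frac1t-\frac1{s+t}\Big)^2 .
$$
We therefore need a crossing of exactly two directions, and Euler's formula on a torus provides one. Appendix B gives the complete proof.

For RMSNorm, $\|\mathbf E\|^2=\sum_ja_j^2e^{2\lambda_jx}$ has at most $d$ frequencies. By Proposition 4.2 and Lemma 3.2, they form a $k$-thick set for every $k$. Lemma 3.3 gives $d\ge3^N$. Each of the finitely many smaller widths thus has a positive infimal error, which completes the proof of Theorem 4.1.

**Remark 4.1.** Neither hypothesis of the lower bound can be dropped. For $N=1$, width two suffices: if $\mathbf u=\operatorname{Norm}(\sigma(t),\sigma(t+\kappa))$, then $(u_2-u_1)/\kappa\to1-\sigma(t)$ as $\kappa\to0$. If all target neurons share one weight vector, proportional $E_{\mathbf s}$ can be merged, and width $2N+1$ suffices.

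### 4.3 Tanh and stabilizers: no finite width

**Theorem 4.3 (Infinite critical width of RMS-AN networks).** *Let $N\ge2$ and let $f\in\mathcal M_N$ be generic. Its RMS-AN critical width is infinite for $\tanh$ with any $\delta\ge0$, and for $\sigma$ with any $\delta>0$.*

This is immediate from Proposition 4.2. The construction in Eqn. 2 needs both a saturation value of zero and exact scale invariance. The activation $\tanh$ lacks the first, and a stabilizer removes the second.

**Summary.** Logistic and $\tanh$ MLPs represent the same functions, but after RMSNorm their generic critical widths are $3^N$ and $\infty$.

## 5 Preactivation-normalized networks

With affine parameters, Ni et al. (2026) obtain widths $N+1$ and $N+2$ for every continuous activation. Without them, no finite width recovers even one sigmoid neuron.

**Theorem 5.1 (Infinite critical width of no-affine PN networks).** *Let $N\ge1$ and let $f\in\mathcal M_N$ be generic. For $\phi\in\{\sigma,\tanh\}$, either normalization, and any $\delta\ge0$, the no-affine PN critical width of $f$ is infinite.*

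After denominators are cleared, a PN network satisfies a linear differential equation with polynomial coefficients, whose order and degree are bounded in terms of the width. Such an equation survives uniform limits and permits only finitely many poles. The target has infinitely many. Appendix C gives the proof.

## 6 Adding centering: LN after the activation

Since $\mathbf P_d\tanh(\mathbf t/2)=2\mathbf P_d\sigma(\mathbf t)$, the two activations give the same LN-AN class, up to rescaling $\delta$. We work with $\sigma$.

### 6.1 A finite width through sums of two squares

**Theorem 6.1 (Approximation by LN-AN networks of fixed width).** *Let $\phi\in\{\sigma,\tanh\}$. There is a width $d\le9\cdot2^{3N^2+6N}$ at which every $f\in\mathcal M_N$ has LN-AN approximants $\widehat f_M$ with error $O_f(M^{-1})$ as $M\to\infty$.*

**Proof analysis.** For exponential neurons, put $S=\sum_jE_j$ and $F=d\sum_jE_j^2$, so that $d\|\mathbf P_d\mathbf E\|^2=F-S^2$. We need $F=R^2+S^2$ with $R$ divisible by $\prod_k(1+e^{t_k})$. The difficulty is that $S$ and $F$ come from the same positive neurons. Both must have positive coefficients, and the frequencies of $F$ must be exactly twice those of $S$.

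Let $y_k=e^{t_k/2}$. For $J\subset[N]=\{1,\dots,N\}$, put $A_J=\prod_{k\in J}(1+y_k^2)$ and $y^J=\prod_{k\in J}y_k$. Define real polynomials $R$ and $S$ by
$$
R+iS=A_{[N]}\prod_{J\subset[N]}\big(A_J+i\beta y^J\big).\tag{3}
$$
The squared modulus of each factor is a polynomial in the $y_k^2$. For small $\beta>0$, the factor indexed by $J$ gives $S$ positive coefficients on the monomials whose exponents are odd exactly on $J$. Appendix D.1 realizes these coefficients by neurons.

### 6.2 An exponential lower bound

**Theorem 6.2 (Width lower bound for LN-AN networks).** *Let $\phi\in\{\sigma,\tanh\}$, let $N\ge3$, and let $f\in\mathcal M_N$ be generic. Its LN-AN critical width is at least $3^N$ if $\delta=0$ and is infinite if $\delta>0$.*

The sum $F-S^2$ can have $d(d+1)/2$ terms, so the count in Section 4 gives only $d\ge3^{N/2}$. To recover $3^N$, we change the signs of the exponentials. This fixes $F$, and positivity of the variance forces it to preserve the double zeros. Comparing sign choices transfers the zeros to $F$ or to parts of $S$, which have at most $d$ terms. Appendix D.2 gives the proof.

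**Summary.** Centering makes the critical width of $\tanh$ finite, but it cannot improve on the logistic RMSNorm width $3^N$.

## 7 Conclusion

The one- and two-neuron overheads of Ni et al. (2026) do not extend to logistic or $\tanh$ AN networks. Their growing widths can be replaced by a fixed width for logistic RMS-AN networks and for LN-AN networks, at a cost that is necessarily exponential. For $\tanh$ RMS-AN networks, stabilized AN networks, and no-affine PN networks, the width must diverge as the error tends to zero.

**Limitations.** The lower bounds give a positive error at each subcritical width but do not estimate it. In particular, they do not show that the rate $O_f(r^{-1})$ is optimal, and moderate accuracy may need far fewer neurons. For LN, the gap between $3^N$ and $2^{O(N^2)}$ remains open. We treat only one hidden layer in exact arithmetic.

## A Proofs for Section 3

*Proof of Lemma 3.1.* Let $G_n\to G$, where each $G_n$ has at most $L$ terms. Then $G_n$ is annihilated by an operator $\prod_{j=1}^L(\alpha_{n,j}\partial_x-\beta_{n,j})$ with real coefficients satisfying $\alpha_{n,j}^2+\beta_{n,j}^2=1$. Along a subsequence the coefficients converge. The limit operator is nonzero, has only real characteristic roots, and annihilates $G$ as a distribution. Hence $G$ is an exponential polynomial. ∎

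*Proof of Lemma 3.2.* (i) Suppose $G$ has $L\le\rho$ terms. The equations $G^{(j)}(z)=0$ for $0\le j<L$ form a nonsingular Vandermonde system in the numbers $g_\lambda e^{\lambda z}$, so $G\equiv0$.

(ii) The number $\zeta_C=e^{2\pi i\lambda/w_k}$ depends only on the coset $C$ of $\lambda$, and distinct cosets give distinct numbers. For $0\le j<\rho$ and all integers $n$,
$$
0=G^{(j)}(z_k+2\pi in/w_k)=\sum_CG_C^{(j)}(z_k)\,\zeta_C^n .
$$
Another Vandermonde system gives $G_C^{(j)}(z_k)=0$. ∎

*Proof of Lemma 3.3.* Start at a point of $\Lambda'$. For each $k$ such that $\Lambda'$ is $k$-thick, move to one of three points of $\Lambda'$ on the current $k$-line, with staying put allowed. Then do the same in $\Lambda$ for each remaining $k$. This gives $3^N$ sequences of moves. The move for index $k$ lies in $w_k\mathbb Q$, so linear independence makes the endpoints distinct. ∎

## B Proofs for Section 4

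Rescaling the preactivations lets us replace $\tanh$ by $2\sigma-1$. Let width-$d$ AN networks $g_n$ converge uniformly to $f$ on a compact interval $I$. Write $\ell_{n,j}$ for their affine preactivations, and put $h_{n,j}=\phi(\ell_{n,j})$.

After passing to a subsequence and shrinking $I$, each sequence $\ell_{n,j}$ and each difference $\ell_{n,j}-\ell_{n,j'}$ either converges to an affine function or tends uniformly to $+\infty$ or $-\infty$. Indeed, an unbounded sequence of affine functions, divided by its coefficient norm, has a nonzero affine limit along a subsequence. We choose $I$ to avoid the finitely many zeros of these limits.

Let $\ell_j$ be the finite or infinite limit of $\ell_{n,j}$, and let $\mathbf h$ be the uniform limit of $\mathbf h_n$. Put
$$
D_n=\prod_{j=1}^d(1+e^{\pm\ell_{n,j}}),\qquad D=\prod_{j:\ \ell_j\text{ finite}}(1+e^{\ell_j}),
$$
with the minus sign exactly when $\ell_j=+\infty$. Then $D_n\to D$ uniformly on $I$. Each $D_nh_{n,j}$ is an exponential sum with at most $2^d$ terms.

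### B.1 The limiting squared scale is a square

**Lemma B.1.** *Let each $\nu_n$ be the exponential of an affine function. Suppose that*
$$
q_n=\frac{d\delta+\|\mathbf P\mathbf h_n\|^2}{\nu_n^2}\longrightarrow Q
$$
*uniformly on $I$, where $Q\not\equiv0$ is meromorphic on $\mathbb C$. Then $Q=R^2$ for a quotient $R$ of exponential polynomials. Moreover, $R$ vanishes at every pole of $f$ at which $D\ne0$.*

*Proof.* Shrink $I$ so that $Q>0$ on it. For large $n$,
$$
g_n=p_n/\sqrt{q_n}+\theta_n,
$$
where $p_n$ is a linear combination of the $h_{n,j}/\nu_n$ and $\theta_n\in\mathbb R$. The functions $D_np_n$ and $D_n^2q_n$ are exponential sums with boundedly many terms. Along a subsequence, either $\theta_n$ converges or $|\theta_n|\to\infty$.

Suppose $\theta_n\to\theta$. Then $D_np_n\to D(f-\theta)\sqrt Q$. By Lemma 3.1, this limit is an exponential polynomial $G$. The function $R=G/(D(f-\theta))$ has both required properties.

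Suppose $|\theta_n|\to\infty$. Then $-D_np_n/\theta_n\to D\sqrt Q$. This limit is an exponential polynomial $G$, and we take $R=G/D$. Moreover,
$$
D_n^2\,\frac{\theta_n^2q_n-p_n^2}{\theta_n}=D_n^2q_n\Big(2g_n-\frac{g_n^2}{\theta_n}\Big)\longrightarrow2D^2Qf .
$$
By Lemma 3.1, $D^2Qf$ is entire. Hence $Q$, and with it $R$, vanishes at each pole of $f$ where $D\ne0$. ∎

### B.2 Unsaturated neurons

**Lemma B.2 (A crossing of two directions).** *Let finitely many nonzero vectors $\mathbf v_j\in\mathbb Q^m$ be given, not all parallel. There is $\boldsymbol\eta\in\mathbb R^m$ such that the vectors for which $\mathbf v_j\cdot\boldsymbol\eta$ is an odd integer determine exactly two lines through the origin.*

*Proof.* First let $m=2$. The lines $\{\boldsymbol\eta:\mathbf v_j\cdot\boldsymbol\eta=n\}$, with $n$ odd, cut the plane into bounded convex polygons. The arrangement is invariant under a lattice, so it gives a cell decomposition of a torus. Its numbers of vertices, edges, and faces satisfy $n_0-n_1+n_2=0$.

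The arrangement is symmetric about the origin, and no line contains the origin. The face containing the origin is therefore centrally symmetric and has at least four sides. Hence $2n_1>3n_2$. If every vertex lay on at least three distinct lines, we would also have $2n_1\ge6n_0$. Together these give $n_0+n_2<n_1$, a contradiction. Take $\boldsymbol\eta$ to be a vertex on exactly two lines.

For general $m$, choose a plane spanned by two of the vectors, and apply the planar case to the vectors in it. Extend the resulting linear functional to $\mathbb R^m$ so that it is nonintegral on every $\mathbf v_j$ outside the plane. Almost every extension has this property. ∎

**Lemma B.3 (Square scales have small rank).** *Let each $h_j$ be a real constant or $\phi(u_jx+\beta_j)$ with $u_j\ne0$. Suppose that $Q=d\delta+\|\mathbf P\mathbf h\|^2\not\equiv0$ is the square of a quotient of exponential polynomials. Then the $\mathbb Q$-span of the $u_j$ has dimension at most one for RMSNorm and at most two for LN.*

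*Proof.* Write $G^2=QH^2$ with nonzero exponential polynomials $G$ and $H$. Since $Q$ is a quotient of exponential sums, we may compare the coefficients of the highest power of $x$. This lets us take $G$ and $H$ to be exponential sums.

Identify the $\mathbb Q$-span of the $u_j$ and the frequencies of $G,H$ with $\mathbb Q^m$, through a linear map $\lambda\mapsto\mathbf v(\lambda)$. The substitution $e^{\lambda x}\mapsto e^{\mathbf v(\lambda)\cdot\mathbf z}$ is an injective ring homomorphism into the entire functions on $\mathbb C^m$. Denote it by a tilde and put $\mathbf v_j=\mathbf v(u_j)$. Then
$$
\widetilde Q=d\delta+\|\mathbf P\widetilde{\mathbf h}\|^2=(\widetilde G/\widetilde H)^2,
$$
where $\widetilde h_j=\phi(\mathbf v_j\cdot\mathbf z+\beta_j)$ for each nonconstant neuron.

If the $\mathbf v_j$ are all parallel, we are done. Otherwise take $\boldsymbol\eta$ from Lemma B.2. Renumber so that $\mathbf v_1,\mathbf v_2$ are nonparallel and both have odd inner product with $\boldsymbol\eta$. Choose a real $\boldsymbol\xi$ with $\mathbf v_j\cdot\boldsymbol\xi+\beta_j=0$ for $j=1,2$, and put $\mathbf z^*=\boldsymbol\xi+i\pi\boldsymbol\eta$.

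The poles of $\phi$ are the odd multiples of $i\pi$. They are simple and have real residues. Thus neurons $1$ and $2$ are singular at $\mathbf z^*$, and every neuron singular there has $\mathbf v_j$ parallel to $\mathbf v_1$ or $\mathbf v_2$. With $s=\mathbf v_1\cdot\boldsymbol\zeta$ and $t=\mathbf v_2\cdot\boldsymbol\zeta$, we obtain
$$
\widetilde{\mathbf h}(\mathbf z^*+\boldsymbol\zeta)=\frac{\mathbf a}{s}+\frac{\mathbf b}{t}+\text{holomorphic},
$$
where $\mathbf a,\mathbf b\in\mathbb R^d$ are nonzero and have disjoint supports. Consequently $(st)^2\widetilde Q$ is holomorphic near $\boldsymbol\zeta=0$, and
$$
(st)^2\widetilde Q=\|t\,\mathbf P\mathbf a+s\,\mathbf P\mathbf b\|^2+O(|\boldsymbol\zeta|^3).
$$
The displayed quadratic form is nonzero, because $\mathbf a$ is not a constant vector.

Compare the lowest homogeneous terms in $(st\widetilde G)^2=(st)^2\widetilde Q\,\widetilde H^2$. The quadratic form is the square of a rational function, hence of a linear form by unique factorization. Its discriminant vanishes, so the real vectors $\mathbf P\mathbf a$ and $\mathbf P\mathbf b$ are parallel.

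For $\mathbf P=\mathbf I_d$, this contradicts the disjoint supports. For $\mathbf P=\mathbf P_d$, it means that $\mathbf 1$ is a linear combination of $\mathbf a$ and $\mathbf b$. Every neuron is then singular at $\mathbf z^*$, so every $\mathbf v_j$ is parallel to $\mathbf v_1$ or $\mathbf v_2$. ∎

### B.3 Proof of Proposition 4.2

*Case 1: the scale has a nonzero limit.* Suppose $Q=d\delta+\|\mathbf P\mathbf h\|^2\not\equiv0$. Apply Lemma B.1 with $\nu_n=1$. By Lemma B.3, the slopes of the finite $\ell_j$ span a rational space $V$ of dimension less than $N$.

Both $D$ and $D^2Q$ are nonzero exponential sums with frequencies in $V$. At each pole of $f$, one of them vanishes by Lemma B.1. Thus $D^3Q$ vanishes on every $Z_k$. By Lemma 3.2, two of its frequencies differ by a nonzero integer multiple of $w_k$. This places all $w_k$ in $V$, a contradiction.

Hence $\delta=0$ and $\mathbf P\mathbf h\equiv0$. Since $\phi$ is strictly increasing, the possibilities are as follows.

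- For RMSNorm with $\sigma$, every $\ell_j$ is $-\infty$.
- For RMSNorm with $2\sigma-1$, every $\ell_j$ is $0$.
- For LN, all $\ell_j$ coincide. If they equal $+\infty$, we negate the preactivations and the readout weights. This leaves $g_n$ unchanged and makes them equal $-\infty$.

*Case 2: all neurons saturate.* Suppose $\phi=\sigma$ and every $\ell_j=-\infty$. Along a subsequence, one index maximizes $\ell_{n,j}$ at a fixed point of $I$. Call this index $1$. Then no difference $\ell_{n,j}-\ell_{n,1}$ tends to $+\infty$. With $\nu_n=e^{\ell_{n,1}}$, we get
$$
\frac{h_{n,j}}{\nu_n}=\frac{e^{\ell_{n,j}-\ell_{n,1}}}{1+e^{\ell_{n,j}}}\longrightarrow E_j=a_je^{\lambda_jx},\qquad a_j\ge0,\quad E_1=1 .
$$
Here $D=1$. If $\mathbf P\mathbf E\not\equiv0$, Lemma B.1 gives the conclusion of the proposition. Otherwise the normalization is LN, and all differences $\ell_{n,j}-\ell_{n,1}$ tend to zero.

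*Case 3: the neurons merge.* In every remaining case we can write
$$
\ell_{n,j}=\bar\ell_n+\kappa_n\psi_{n,j},\qquad\kappa_n\to0,
$$
where $\bar\ell_n=\ell_{n,1}$ for LN and $\bar\ell_n=0$ for RMSNorm with $2\sigma-1$. We normalize the affine vector $\boldsymbol\psi_n$ to have unit coefficient norm. For large $n$ we have $\kappa_n>0$, since otherwise $g_n$ would be constant. Along a subsequence $\boldsymbol\psi_n\to\boldsymbol\psi\not\equiv0$. For LN the first coordinate of $\boldsymbol\psi$ is zero, so $\mathbf P\boldsymbol\psi\not\equiv0$ for both normalizations.

Take $\nu_n=\kappa_ne^{\bar\ell_n}$. The mean value theorem and $\sigma'(t)=e^t/(1+e^t)^2$ give
$$
Q=\frac{\|\mathbf P_d\boldsymbol\psi\|^2}{(1+e^{\ell_1})^4}\quad\text{for LN},\qquad
Q=\frac{\|\boldsymbol\psi\|^2}{4}\quad\text{for RMSNorm},
$$
where $e^{-\infty}=0$. So $Q$ has at most two zeros. By Lemma B.1, all but at most two poles of $f$ are zeros of $D$.

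But $D$ is constant or a power of $1+e^{\ell_1}$, so its zeros have commensurable imaginary parts. It cannot vanish at points of both $Z_1$ and $Z_2$. This excludes Case 3. ∎

## C Proof for Section 5

*Proof of Theorem 5.1.* Suppose width-$d$ PN networks $g_n$ converge uniformly to the target in Eqn. 1. For large $n$ they are nonconstant. Away from at most one point, each is then an affine combination of functions $\sigma(\psi_{n,j}/\sqrt{q_n})$. Here $\psi_{n,j}$ is affine, $q_n\not\equiv0$ is a polynomial of degree at most two, and $\psi_{n,j}^2\le4d\,q_n$ on $\mathbb R$. The factor $4$ accommodates $\tanh$.

Rescale so that $q_n$ has unit coefficient norm. Along a subsequence, $q_n\to q\not\equiv0$ and $\psi_{n,j}\to\psi_j$, with $\psi_j^2\le4dq$ on $\mathbb R$. Shrink the interval so that $q>0$ on it. Then, uniformly,
$$
D_n=\prod_j\big(1+e^{\psi_{n,j}/\sqrt{q_n}}\big)\longrightarrow D=\prod_j\big(1+e^{\psi_j/\sqrt q}\big).
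$$

The function $D_ng_n$ is a linear combination of $L=2^d$ functions $e^v$, where $v=\psi/\sqrt{q_n}$ with $\psi$ affine. The derivation $\mathcal D_n=q_n^2\partial_x$ satisfies
$$
\mathcal D_nv=\big(q_n\psi'-\tfrac12q_n'\psi\big)\sqrt{q_n},\qquad
\mathcal D_n\sqrt{q_n}=\tfrac12q_nq_n'\sqrt{q_n}.
$$
Hence the $2L+1$ functions $\mathcal D_n^k(D_ng_n)$, for $0\le k\le2L$, are combinations of the $2L$ functions $e^v$ and $\sqrt{q_n}\,e^v$. The coefficients are polynomials of degree at most $8L$. Cramer's rule gives polynomials $\rho_{n,k}$ of degree at most $16L^2$, not all zero, with
$$
\sum_k\rho_{n,k}\,\mathcal D_n^k(D_ng_n)=0 .
$$
Normalize their joint coefficient vector and pass to a limit in the sense of distributions. The analytic function $Df$ then satisfies a nonzero linear differential equation with polynomial coefficients.

This equation persists under meromorphic continuation along any path avoiding the zeros of $q$. A meromorphic solution can have a pole only where the leading coefficient vanishes. Thus the continuations of $Df$ have poles at only finitely many points.

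On the other hand, either $q$ has degree two, or $q$ and all $\psi_j$ are constant. In both cases the imaginary part of each branch of $\psi_j(z)/\sqrt{q(z)}$ tends to zero as $|z|\to\infty$. So $D(z)\ne0$ for large $|z|$, and all but finitely many points of $Z_1$ are poles of $Df$. This is a contradiction. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

Set
$$
n=2^{N-1}+1,\qquad\Lambda=\{0,\dots,2n\}^N,\qquad\beta^2=\frac1{8^N|\Lambda|},\qquad\mu=9(16n^2)^N,\qquad d=\mu|\Lambda| .
$$
Since $n\le2^N$ and $2n+1\le2^{N+2}$, we have $d\le9\cdot2^{3N^2+6N}$. Define $R$ and $S$ by Eqn. 3, where the product includes $J=\emptyset$. Each $y_k$ occurs in $n$ factors, counting $A_{[N]}$, so all exponents of $R$ and $S$ lie in $\Lambda$. Write $\preceq$ for coefficientwise inequality.

*Step 1: the coefficients of $S$.* In the expansion of Eqn. 3, choosing the imaginary term from $j$ factors gives a term
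$$
(i\beta)^j\prod_ky_k^{j_k}(1+y_k^2)^{n-j_k},\qquad 0\le j_k<n.
$$
The terms with $j=1$ sum to $i\beta H$, where
$$
H=\prod_k\big[(1+y_k^2)^n+y_k(1+y_k^2)^{n-1}\big]=\sum_{\lambda\in\Lambda}H_\lambda y^\lambda,\qquad H_\lambda>0 .
$$
Because $y_k^2\preceq(1+y_k^2)^2$, every product $\prod_ky_k^{j_k}(1+y_k^2)^{n-j_k}$ is $\preceq H$. Only odd $j$ contribute to $S=\sum_\lambda S_\lambda y^\lambda$. Since $2^N\beta\le1$ and $8^N\beta^2\le1$,
$$
|S_\lambda-\beta H_\lambda|\le H_\lambda\sum_{j\ge3}\frac{(2^N\beta)^j}{j!}\le\tfrac12\,8^N\beta^3H_\lambda\le\tfrac12\beta H_\lambda .\tag{4}
$$

*Step 2: the coefficients of $F$.* Put
$$
F=R^2+S^2=A_{[N]}^2\prod_J\big(A_J^2+\beta^2(y^J)^2\big)=\sum_{\lambda\in\Lambda}F_\lambda y^{2\lambda},\qquad B_\lambda=\prod_k\binom{2n}{\lambda_k}.
$$
Since $(y^J)^2\preceq A_J^2$ and $(1+\beta^2)^{2^N}\le2$, we have $B_\lambda\le F_\lambda\le2B_\lambda$.

The $k$th factor of $H_\lambda$ is $\binom nj$ if $\lambda_k=2j$, and $\binom{n-1}j$ if $\lambda_k=2j+1$. Vandermonde's identity and log-concavity give
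$$
\binom nj^2\le\binom{2n}{2j}\le(n+1)\binom nj^2 .
$$
For odd exponents, combine this estimate at $n-1$ with
$$
\binom{2n}{2j+1}\Big/\binom{2n-2}{2j}=\frac{2n(2n-1)}{(2j+1)(2n-2j-1)}\in[1,2n].
$$
It follows that $H_\lambda^2\le B_\lambda\le(2n^2)^NH_\lambda^2$. Together with Eqn. 4, this yields
$$
\frac1d<\frac{\beta^2}{8(2n^2)^N}\le\frac{S_\lambda^2}{F_\lambda}\le\frac{9\beta^2}4<\frac1{|\Lambda|}.\tag{5}
$$

*Step 3: the neurons.* For each $\lambda$, consider the $\mu$ amplitudes
$$
a_{\lambda,1}=S_\lambda-(\mu-1)\tau,\qquad a_{\lambda,2}=\dots=a_{\lambda,\mu}=\tau .
$$
Their sum is $S_\lambda$. As $\tau$ runs from $0$ to $S_\lambda/\mu$, their sum of squares runs from $S_\lambda^2$ to $S_\lambda^2/\mu$. By Eqn. 5, it equals $F_\lambda/d$ at an interior value of $\tau$. Fix this value. All amplitudes are then positive, and $a_{\lambda,1}\ne a_{\lambda,2}$.

The $d$ functions $E_{\lambda,j}=a_{\lambda,j}y^\lambda$ are exponentials of affine functions of $\mathbf x$. They satisfy
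$$
d\|\mathbf P_d\mathbf E\|^2=F-S^2=R^2,\qquad\operatorname{Norm}(\mathbf E)=d\,\mathbf P_d\mathbf E/|R| .
$$
The coordinates of $\mathbf E$ are never all equal, so $R$ is nonzero and has constant sign on $\mathbb R^{d_x}$.

*Step 4: the readout.* The difference of the normalized coordinates $(\lambda,1)$ and $(\lambda,2)$ is a nonzero constant multiple of $y^\lambda/R$. Since $1+y_k^2$ divides $R$, the function $R\,\sigma(t_k)=y_k^2R/(1+y_k^2)$ is a polynomial with exponents in $\Lambda$. Every $\sigma(t_k)$ is therefore a linear readout of $\operatorname{Norm}(\mathbf E)$. Replacing the exponentials by logistic neurons as in Eqn. 2 gives error $O_f(M^{-1})$. ∎

### D.2 Proof of Theorem 6.2

Suppose width $d$ allows arbitrary accuracy. Proposition 4.2 gives $\delta=0$ and functions $E_j=a_je^{\lambda_jx}$. Set $\lambda_j=0$ whenever $a_j=0$, and put
$$
\Lambda=\{\lambda_j:a_j>0\},\qquad S=\sum_jE_j,\qquad F=d\sum_jE_j^2,\qquad U=F-S^2=d\|\mathbf P_d\mathbf E\|^2 .
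$$
Then $0\in\Lambda$ and $|\Lambda|\le d$. The frequency sets of $S$ and $F$ are $\Lambda$ and $\{2\lambda:\lambda\in\Lambda\}$. The sum $U$ is nonzero and vanishes to order two on every $Z_k$.

Let $\Gamma\cong\mathbb Z^m$ be the group generated by $\Lambda$. By Lemma 3.2, $\Gamma\cap w_k\mathbb Z=\gamma_k\mathbb Z$ with $\gamma_k\ne0$. In particular, $m\ge N$.

For a homomorphism $\epsilon:\Gamma\to\{\pm1\}$, let $G\mapsto G^\epsilon$ be the ring automorphism that multiplies $e^{\lambda x}$ by $\epsilon(\lambda)$. It fixes $F$, so
$$
U^\epsilon=F-(S^\epsilon)^2=d\,\big\|\mathbf P_d\big(\epsilon(\lambda_j)E_j\big)_j\big\|^2 .
$$
If $\epsilon$ is nontrivial, the vector $(\epsilon(\lambda_j)E_j)_j$ has both a positive and a negative entry. Hence $U^\epsilon>0$ on $\mathbb R$.

*Step 1: sign changes preserve the double zeros.* We claim that $\gamma_k\in2\Gamma$. Suppose not, and write $\gamma_k=pw_k$ with $p\in\mathbb Z$. Since $m\ge2$, there is a nontrivial $\epsilon$ with $\epsilon(\gamma_k)=(-1)^p$.

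For each coset $C$ of $w_k\mathbb Z$, the quantity $\epsilon(\lambda)e^{-i\pi\lambda/w_k}$ is then constant on $C\cap\Gamma$. So $U_C^\epsilon(\operatorname{Re}z_k)$ is a multiple of $U_C(z_k)$, which is zero by Lemma 3.2. Summing over $C$ contradicts $U^\epsilon>0$.

Thus $\gamma_k\in2\Gamma$, and $U_C^\epsilon=\pm U_C$ for every $\epsilon$ and $C$. Each $U_C^\epsilon$ therefore vanishes to order two at $z_k$.

*Step 2: the zeros pass to $F$ or to parts of $S$.* Fix $k$, and let $\omega$ generate $\Gamma\cap w_k\mathbb Q$. The quotient $\Gamma/\omega\mathbb Z$ is torsion-free, so $\omega$ belongs to a basis of $\Gamma$. The exponential sums with complex coefficients and frequencies in $\Gamma$ thus form a Laurent polynomial ring in which
$$
\Pi=e^{\omega x}-e^{\omega z_k}
$$
is prime. A sum is divisible by $\Pi^\rho$ exactly when its part on every $k$-line vanishes to order $\rho$ at $z_k$. In particular, every multiple of $\Pi^2$ has a $k$-thick frequency set. By Step 1, $\Pi^2$ divides every $U^\epsilon$, and hence divides
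$$
U^\epsilon-U=(S-S^\epsilon)(S+S^\epsilon).\tag{6}
$$
There are two cases.

(a) Suppose $\Pi$ divides $S$. Then $\Pi^2$ divides $F=U+S^2$, so $\Lambda$ is $k$-thick.

(b) Suppose $\Pi$ does not divide $S$. Then it cannot divide both factors in Eqn. 6. Hence $S^\epsilon\equiv s(\epsilon)S\pmod{\Pi^2}$ for some sign $s(\epsilon)$. For each class $\chi\in\Gamma/2\Gamma$, Fourier inversion gives
$$
S_\chi=2^{-m}\sum_\epsilon\epsilon(\chi)S^\epsilon\equiv\widehat s(\chi)\,S\pmod{\Pi^2},\qquad\widehat s(\chi)=2^{-m}\sum_\epsilon\epsilon(\chi)s(\epsilon).
$$
Choose a $k$-line $L$ with $S_L(z_k)\ne0$. Every class with $\widehat s(\chi)\ne0$ must meet $L$. The set $L\cap\Gamma$ is a coset of $\omega\mathbb Z$, so it meets only two classes $\chi'$ and $\chi''$. Therefore
$$
s(\epsilon)=\alpha'\epsilon(\chi')+\alpha''\epsilon(\chi'')
$$
for constants $\alpha',\alpha''$. The identity $s^2=1$ forces $\alpha'\alpha''=0$. Thus, for all classes $\chi$ but one, $\Pi^2$ divides $S_\chi$ and $\Lambda\cap\chi$ is $k$-thick.

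*Step 3: counting.* The set $\Lambda$ contains $0$ and generates $\Gamma$, so it meets at least $m+1\ge N+1$ classes of $\Gamma/2\Gamma$. Each index $k$ in case (b) excludes one class. Choose a class $\chi$ that meets $\Lambda$ and is not excluded, and put $\Lambda'=\Lambda\cap\chi$. For every $k$, either $\Lambda$ or $\Lambda'$ is $k$-thick. Lemma 3.3 gives $d\ge|\Lambda|\ge3^N$. ∎
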